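# Sharp Welfare Guarantees for Information Design in Linear-Quadratic Games with Asymmetric Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear-quadratic game, the effect of one player on another need not be reciprocated. Sezer, Khazaei and Eksin observed numerically that such asymmetry makes full information disclosure suboptimal for their social welfare objective. We ask what fraction of first-best welfare a designer can always secure when the asymmetry is at most $\kappa$. We assume a zero-mean state and a payoff matrix with positive definite symmetric part, and we allow any number of players. Public signals guarantee exactly $1/(1+\kappa^2)$. We show that for $\kappa\ge1$ private signals guarantee $1/(2\kappa)$ under every prior with finite variance, and that the constant $1/2$ is sharp as $\kappa\to\infty$. Under Gaussian priors, private signals improve the public guarantee if and only if $\kappa>1/\sqrt3$. For Gaussian priors and zero-sum interactions, we characterize the guarantee exactly for every $\kappa$. The signals are obtained by simulating gradient play against a fictitious history of the state. The matching upper bounds come from the Kalman–Yakubovich–Popov lemma.

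## 1. Introduction

An information designer influences a game by choosing what each player learns about an uncertain state [1]. In linear-quadratic-Gaussian (LQG) games, the best choice for a quadratic objective can be computed by a semi-definite program (SDP) [2]. Sezer, Khazaei and Eksin [3] use this program to study social welfare. Their welfare theorems concern symmetric payoff matrices, for which full disclosure is optimal. In an experiment with asymmetric matrices [3, Fig. 2], full disclosure falls further behind the optimum as the asymmetry grows.

This experiment suggests a question: *how much of the welfare lost to asymmetry can information design always recover?* The SDP evaluates one game at a time. We seek a guarantee that holds across games and population sizes.

The closest earlier results are of two kinds. Miyashita and Ui [2] characterize optimal signals in a given LQG game by SDP duality, and Smolin and Yamashita [4] develop optimality certificates and solve symmetric linear-quadratic games. Bhaskar et al. [5] and Nachbar and Xu [6] bound the performance of full disclosure by the price of anarchy. In our setting, that argument guarantees the fraction $1/(1+\kappa^2)$ of the first best, where $\kappa$ is the asymmetry in Definition 1. We know of no better guarantee in the literature.

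**Contributions:** We work with the welfare objective of [3], zero-mean states, and payoff matrices with positive definite symmetric part.

**1)** For $\kappa\ge1$ and any prior with finite variance, explicit private signals achieve at least $1/(2\kappa)$ of the first best. The constant is asymptotically sharp for every distribution of a common payoff state (Theorem 1). Private signals thus reduce the worst-case loss factor from order $\kappa^2$ to order $\kappa$.

**2)** Over all LQG games, the private guarantee exceeds the public one exactly when $\kappa>1/\sqrt3$ (Theorem 2).

**3)** Over LQG games with zero-sum interactions, the guarantee is the value of a minimax problem on an interval. It is asymptotic to $\pi/(2\kappa)$ (Theorem 3).

**4)** In a strict hierarchy with a common Gaussian state, our signals are exactly optimal. As the population grows, they retain the fraction $4/\pi^2$ of the first best, while the fraction retained by public signals vanishes (Proposition 4).

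**Other related literature:** Ahunbay [7] relates stationary distributions of gradient play to first-order correlated equilibria, and dual bounds to Lyapunov functions. Proposition 2 adapts this stationarity argument to a game with a random state. Our upper bounds use multipliers on the equilibrium conditions, as in [2], [4], and we obtain the multipliers from the Kalman–Yakubovich–Popov (KYP) lemma [8]. Public messages can imitate private ones when players hold suitable private types known to the designer [9]. As in [3], our players hold no such information.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semi-definite order. The imaginary unit is $\mathrm i$, and $\mathbf 1$ is the all-ones vector. A scalar added to a matrix stands for that multiple of the identity $I$. We set $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $e_1=(1,0)^T$.

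## 2. Information Design in Games with Asymmetric Payoffs

### 2.1 Linear-quadratic games

Player $i\in\{1,\dots,n\}$ chooses $a_i\in\mathbb R$ and receives

$$u_i(a,\gamma)=-H_{ii}a_i^2-2\sum_{j\ne i}H_{ij}a_ia_j+2\gamma_ia_i+d_i(a_{-i},\gamma).$$

Write $H=S+K$, with $S$ symmetric and $K$ skew-symmetric. Throughout, $S\succ0$, and the state $\gamma$ has mean zero and a finite covariance matrix $\Sigma\neq0$. The game is *LQG* if $\gamma$ is Gaussian. The payoff state is *common* if $\gamma_1=\dots=\gamma_n$.

The designer commits to a distribution of signals $(\omega_1,\dots,\omega_n)$ given $\gamma$, and player $i$ observes only $\omega_i$. Signals are *public* if they all coincide. A square-integrable profile $a_i=a_i(\omega_i)$ is a Bayesian Nash equilibrium if and only if

$$E[(\gamma-Ha)_i\mid\omega_i]=0\quad\text{for all } i. \tag{1}$$

The form $E[b^THa]$ is bounded and coercive on such profiles. The Lax–Milgram theorem therefore gives a unique equilibrium. Multiplying (1) by $a_i$ yields

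$$E[a_i(\gamma-Ha)_i]=0\quad\text{for all } i. \tag{2}$$

### 2.2 Design objective

The social welfare objective of [3], whose coefficient matrix is denoted there by $F^W$, is

$$W=E[2\gamma^Ta-a^THa].$$

It is the expected sum of payoffs when $\sum_id_i=\sum_{i\ne j}H_{ij}a_ia_j$. For diagonal $S$, this holds with $d_i=0$. By (2), equilibrium welfare satisfies

$$W=E[\gamma^Ta]=E[a^TSa]. \tag{3}$$

Let $W^*$ be the supremum of $W$ over all information structures, and $W^{\rm pub}$ the supremum over public ones. A planner who dictates actions chooses $a=S^{-1}\gamma$ and obtains the *first best*

$$W^{\rm fb}=\operatorname{tr}(S^{-1}\Sigma).$$

If the state has a nonzero mean, signals cannot change the mean action. Our results then compare the designer's gain over no disclosure with the planner's gain from learning the state.

At the first-best action $a$, player $i$ has marginal payoff $-2(Ka)_i$. We measure asymmetry by comparing these incentives to deviate with the welfare $a^TSa$.

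**Definition 1 (Asymmetry).** The asymmetry $\kappa(H)\ge0$ is given by

$$\kappa(H)^2=\max_{a\ne0}\frac{|Ka|^2}{\lambda_{\min}(S)\,a^TSa}.$$

We have $\kappa(H)\le\|K\|/\lambda_{\min}(S)$, with equality when $S=I$. Rescaling $H$ changes neither $\kappa(H)$ nor any welfare ratio. Up to scale, the condition $\kappa(H)\le\kappa$ is therefore

$$S\succeq I,\qquad K^TK\preceq\kappa^2S. \tag{4}$$

**Definition 2 (Welfare guarantee).** Let $\rho(\kappa)$ be the infimum of $W^*/W^{\rm fb}$ over all LQG games with $\kappa(H)\le\kappa$, with $n$ and $\Sigma$ arbitrary.

### 2.3 Preliminaries: public signals

For $\operatorname{Re}z\ge0$, define

$$m(z)=\operatorname{tr}\big((H+z)^{-1}\Sigma\big).$$

**Lemma 1.** *If (4) holds and $r\ge0$, then*

$$m(r)\ge\frac{1+r}{(1+r)^2+\kappa^2}\,W^{\rm fb}.$$

*Proof.* The symmetric part of $(H+r)^{-1}$ is the inverse of

$$(H+r)^T(S+r)^{-1}(H+r)=S+r+K^T(S+r)^{-1}K.$$

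By (4), this positive definite matrix is at most $\big(1+r+\frac{\kappa^2}{1+r}\big)S$. Invert the inequality and take the trace against $\Sigma$. ∎

The following baseline combines the optimality of full disclosure among public signals (cf. [3]) with the price-of-anarchy bound.

**Proposition 1.** *If $\kappa(H)\le\kappa$, then $W^{\rm pub}=m(0)\ge W^{\rm fb}/(1+\kappa^2)$. Equality holds for $H=I+\kappa J$ under every prior.*

*Proof.* A public signal $\omega$ induces $a=H^{-1}E[\gamma\mid\omega]$. Hence $W=\operatorname{tr}(H^{-1}\Sigma')$, where $\Sigma'=\operatorname{var}(E[\gamma\mid\omega])\preceq\Sigma$. The symmetric part of $H^{-1}$ is positive definite, so full disclosure is best. Lemma 1 gives the bound. For $H=I+\kappa J$, that symmetric part equals $I/(1+\kappa^2)$. ∎

## 3. Signals from Gradient Play

### 3.1 Construction

The designer invents a history of states that ends at the true state. It simulates players who follow their payoff gradients along this history, and tells each player only her own final action.

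Formally, let $(\gamma(t))_{t\in\mathbb R}$ be a measurable, strictly stationary process with $\gamma(0)=\gamma$. Set

$$a(t)=\int_0^\infty e^{-uH}\gamma(t-u)\,du,\qquad \omega_i=a_i(0). \tag{5}$$

We use two such processes.

**Example 1 (Resampling).** The state is redrawn independently from the prior at the points of a Poisson process of rate $r\ge0$. This process is available under every prior.

**Example 2 (Rotation).** For a Gaussian prior, let $\gamma'$ be an independent copy of $\gamma$, and put $\gamma(t)=\gamma\cos st+\gamma'\sin st$. The signals are then jointly Gaussian with the state:

$$\omega=\operatorname{Re}\big[(H+\mathrm is)^{-1}(\gamma-\mathrm i\gamma')\big].$$

**Proposition 2.** *Under the signals (5), the equilibrium is $a_i=\omega_i$. Resampling at rate $r$ yields welfare $m(r)$. In an LQG game, rotation at frequency $s$ yields welfare $\operatorname{Re}m(\mathrm is)$.*

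*Proof.* Since $\|e^{-uH}\|\le e^{-u\lambda_{\min}(S)}$, the pair $(a(t),\gamma(t))$ is stationary and square-integrable. Almost surely, $a(\cdot)$ is locally absolutely continuous and $\dot a=\gamma-Ha$.

Let $\varphi$ be bounded and continuous, with antiderivative $\Psi$. Stationarity and Fubini's theorem give

$$0=E\big[\Psi(a_i(1))-\Psi(a_i(0))\big]=E\big[\varphi(a_i(0))\,(\gamma(0)-Ha(0))_i\big].$$

As $\varphi$ is arbitrary, (1) follows.

In both examples, $E[\gamma(-u)\gamma(0)^T]=R(u)\Sigma$ for $u\ge0$, with $R(u)=e^{-ru}$ and $R(u)=\cos su$ respectively. By (3),

$$W=\int_0^\infty R(u)\operatorname{tr}(e^{-uH}\Sigma)\,du,$$

which gives the stated values. ∎

Full disclosure corresponds to $r=0$ or $s=0$. For $r>0$, the function $e^{-ru}$ is the average of $\cos su$ over a Cauchy-distributed $s$. In an LQG game, some rotation therefore does at least as well as resampling. In particular, our LQG guarantees are achieved by the scalar Gaussian signals allowed in [3].

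### 3.2 A converse

Rotation need not be optimal in a given game. We show next that it is optimal in the worst case.

We use the strict KYP lemma [8, Theorem 1], which needs no controllability assumption. Let $A$, $B$ and $M=M^T$ be real matrices, where $A$ has no eigenvalue on the imaginary axis. Suppose that

$$\begin{bmatrix}(\mathrm is-A)^{-1}B\\ I\end{bmatrix}^*M\begin{bmatrix}(\mathrm is-A)^{-1}B\\ I\end{bmatrix}\prec0\quad\text{for all }s\in\mathbb R\cup\{\infty\}.$$

Then there is a real symmetric $P$ with

$$M+\begin{bmatrix}A^TP+PA&PB\\B^TP&0\end{bmatrix}\prec0.$$

**Proposition 3.** *Let $H$ satisfy (4), let $g\in\mathbb R^n\setminus\{0\}$, and let $\varepsilon>0$. There is a payoff matrix $H'$ satisfying (4), possibly with more players, such that under every common payoff state its game has*

$$\frac{W^*}{W^{\rm fb}}\le\frac{\sup_{s\in\mathbb R}\operatorname{Re}\,g^T(H+\mathrm is)^{-1}g}{g^TS^{-1}g}+\varepsilon.$$

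*If $S=I$, the symmetric part of $H'$ is also the identity.*

*Proof.* Take $c$ larger than the supremum, so that $c>0$. Apply the KYP lemma with

$$A=-H,\qquad B=g,\qquad M=\begin{bmatrix}0&g/2\\g^T/2&-c\end{bmatrix}.$$

With $\Lambda=2P$, we obtain

$$\theta g^Tx+x^T\Lambda(\theta g-Hx)<c\,\theta^2\quad\text{for all }(x,\theta)\ne0. \tag{6}$$

An orthogonal change of coordinates preserves (4), (6) and $g^TS^{-1}g$. We may thus assume that $\Lambda$ is diagonal and $g\ge0$. Taking $\theta=0$ and $x$ a coordinate vector in (6) gives $\Lambda_{ii}H_{ii}>0$, so $\Lambda\succ0$.

We now split players to make the state common. Negative definiteness is an open condition. Hence (6) persists when $g$ is replaced by a sufficiently close vector

$$\tilde g=\delta\,(\sqrt{k_1},\dots,\sqrt{k_n})^T,$$

where $\delta>0$ and the $k_i$ are positive integers. Form $n$ groups of sizes $k_1,\dots,k_n$. Let $V_{ji}=k_i^{-1/2}$ if player $j$ belongs to group $i$, and $V_{ji}=0$ otherwise. Then $V^TV=I$ and $V\tilde g=\delta\mathbf 1$. Define

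$$H'=VHV^T+I-VV^T.$$

This matrix satisfies (4), and its symmetric part is $I$ if $S=I$.

Let $\Lambda'$ be diagonal, with entry $\Lambda_{ii}$ on group $i$, so that $\Lambda'V=V\Lambda$. Write a common state as $\gamma=\theta\delta\mathbf 1$, and an action profile as $a=Vx+w$ with $V^Tw=0$. Then

$$\gamma^Ta+a^T\Lambda'(\gamma-H'a)=\theta\tilde g^Tx+x^T\Lambda(\theta\tilde g-Hx)-w^T\Lambda'w\le c\,\theta^2.$$

Since $\Lambda'$ is diagonal, (2) and (3) give $W\le c\,E[\theta^2]$ in every equilibrium. Moreover, $W^{\rm fb}=\tilde g^TS^{-1}\tilde g\;E[\theta^2]$. The claim follows by choosing $c$ close to the supremum and then $\tilde g$ close to $g$. ∎

## 4. Welfare Guarantees in General Games

### 4.1 Large asymmetry

**Theorem 1.**

*(a) Let $\kappa\ge1$ and $\kappa(H)\le\kappa$. Under every zero-mean prior with finite variance, resampling at rate $(\kappa-1)\lambda_{\min}(S)$ achieves*

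$$W\ge\frac{W^{\rm fb}}{2\kappa}.$$

*(b) For every $\varepsilon>0$ and all sufficiently large $\kappa$, there is a payoff matrix with $\kappa(H)\le\kappa$ such that, under every common payoff state with zero mean and finite variance,*

$$W^*\le(1+\varepsilon)\frac{W^{\rm fb}}{2\kappa}.$$

*In particular, $2\kappa\rho(\kappa)\to1$ as $\kappa\to\infty$.*

*Proof.* For (a), scale $H$ so that $\lambda_{\min}(S)=1$. Then combine Proposition 2 with Lemma 1 at $r=\kappa-1$. Part (b) is proved in Appendix A. ∎

At $\kappa=10$, for instance, the guarantee rises from $1/101$ to at least $1/20$. The designer needs only $H$ and the ability to sample from the prior. By (b), solving the design problem exactly cannot improve the leading constant in the worst case.

**Remark 1.** The factor $\lambda_{\min}(S)$ in Definition 1 matters. A bound on the smaller quantity $k=\|S^{-1/2}KS^{-1/2}\|$ alone gives no guarantee above $1/(1+k^2)$. To see this, take $S=\operatorname{diag}(1,\chi)$, $K=k\sqrt\chi\,J$ and $g=e_1$. Then

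$$g^T(H+z)^{-1}g=\Big(1+z+\frac{k^2\chi}{\chi+z}\Big)^{-1}.$$

Treating $|z|\le\sqrt\chi$ and $|z|>\sqrt\chi$ separately shows that its largest real part on the imaginary axis tends to $1/(1+k^2)$ as $\chi\to\infty$. The construction in Proposition 3 preserves $k$.

### 4.2 When private signals improve the guarantee

**Theorem 2.** *The guarantee over LQG games satisfies $\rho(\kappa)=1/(1+\kappa^2)$ for $\kappa\le1/\sqrt3$, and $\rho(\kappa)>1/(1+\kappa^2)$ for $\kappa>1/\sqrt3$.*

*Proof.* Define

$$G(\xi,s)=\operatorname{Re}\,e_1^T(I+\xi J+\mathrm is)^{-1}e_1=\frac12\left[\frac1{1+(s-\xi)^2}+\frac1{1+(s+\xi)^2}\right].$$

With $u=1+\xi^2+s^2$, direct calculation gives

$$\frac1{G(\xi,s)}=u-4\xi^2+\frac{4\xi^2(1+\xi^2)}{u}. \tag{7}$$

For $\xi=\kappa$, the minimum over $s$ is attained at

$$u^*=\max\big\{1+\kappa^2,\ 2\kappa\sqrt{1+\kappa^2}\big\}. \tag{8}$$

If $\kappa\le1/\sqrt3$, then $u^*=1+\kappa^2$, so $\max_sG(\kappa,s)=1/(1+\kappa^2)$. Propositions 1 and 3 give the equality. The strict inequality is proved in Appendix B. ∎

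Up to this threshold, full disclosure is optimal in the worst case and secures at least three quarters of the first best.

## 5. Zero-Sum Interactions

We say that a game has *zero-sum interactions* if $S=I$. Players then have identical quadratic costs, and each bilateral term is a transfer between two players. With $d_i=0$, welfare is the sum of payoffs, and the asymmetry is $\|K\|$.

### 5.1 The exact guarantee

Let $\mu$ range over probability measures on $[-\kappa,\kappa]$, and define

$$v(\kappa)=\inf_\mu\ \sup_{s\in\mathbb R}\int\frac{d\mu(\xi)}{1+(s-\xi)^2}. \tag{9}$$

Minimax problems with such bell-shaped kernels are classical [10]. What is new in the next theorem is the identification of (9) with a welfare guarantee.

**Theorem 3.** *Let $\kappa>0$. The infimum of $W^*/W^{\rm fb}$ over LQG games with $S=I$ and $\|K\|\le\kappa$ equals $v(\kappa)$. It is unchanged if the payoff state is required to be common. Moreover,*

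$$v(\kappa)=\begin{cases}\dfrac1{1+\kappa^2},&\kappa^2\le\frac13,\\[3mm]\dfrac{\kappa+\sqrt{1+\kappa^2}}{4\kappa},&\frac13\le\kappa^2\le\frac45,\end{cases}$$

*and for every $\kappa>0$,*

$$\frac{\arctan\sqrt\kappa}{\kappa+\sqrt\kappa}\le v(\kappa)\le\frac{\arctan\kappa}{\kappa}.$$

*Proof.* Let $w_j$ be orthonormal complex eigenvectors of $K$, with eigenvalues $-\mathrm i\xi_j$. Then $|\xi_j|\le\kappa$ and

$$\operatorname{Re}m(\mathrm is)=\sum_j\frac{w_j^*\Sigma w_j}{1+(s-\xi_j)^2},\qquad W^{\rm fb}=\sum_jw_j^*\Sigma w_j.$$

Proposition 2 gives $W^*/W^{\rm fb}\ge v(\kappa)$.

For the converse, note that symmetrizing $\mu$ does not increase the supremum in (9). The kernel is also Lipschitz in $\xi$, uniformly in $s$. Hence $v(\kappa)$ is approached by finitely supported measures $\sum_jp_j(\delta_{\xi_j}+\delta_{-\xi_j})/2$. Take $K=\bigoplus_j\xi_jJ$, and let $g$ have blocks $\sqrt{p_j}\,e_1$. Then $|g|=1$ and

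$$\operatorname{Re}\,g^T(I+K+\mathrm is)^{-1}g=\sum_jp_jG(\xi_j,s).$$

Proposition 3 yields common-state games whose ratios approach $v(\kappa)$.

It remains to estimate $v$. Uniform $\mu$ gives the upper bound. Averaging $s$ over $[-\kappa-\sqrt\kappa,\kappa+\sqrt\kappa]$ gives the lower bound.

For the closed forms, let $s^*$ correspond to (8). Choosing $\mu=(\delta_\kappa+\delta_{-\kappa})/2$ on one side and averaging over $s=\pm s^*$ on the other gives

$$\min_{|\xi|\le\kappa}G(\xi,s^*)\le v(\kappa)\le G(\kappa,s^*).$$

The function $G$ is symmetric in its arguments, so (7) shows that $1/G(\xi,s^*)$ is convex in $\xi^2$. The two bounds therefore agree if $G(0,s^*)\ge G(\kappa,s^*)$. This is immediate when $s^*=0$. Otherwise it reads

$$2\kappa\sqrt{1+\kappa^2}-\kappa^2\le4\kappa\big(\sqrt{1+\kappa^2}-\kappa\big),$$

which is equivalent to $\kappa^2\le4/5$. Substituting (8) into (7) gives the stated values. ∎

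Thus $v(\kappa)\sim\pi/(2\kappa)$. For large asymmetry, restricting to zero-sum interactions improves the LQG guarantee by a factor tending to $\pi$.

### 5.2 Hierarchies

Consider the homogeneous games of [3] with the signs below the diagonal reversed:

$$H_{ii}=1,\qquad H_{ij}=h=-H_{ji}\quad\text{for }i<j. \tag{10}$$

Each player wants to follow those who precede her and to move against those who come after her.

**Proposition 4.** *Let $H$ be given by (10) with $0<h<1$, and let $\gamma=\theta\mathbf 1$ with $\theta$ standard normal. Then a rotation is optimal among all information structures, and*

$$W^*=\max_{s\in\mathbb R}\ \frac1h\operatorname{Re}\frac{(1+\mathrm is+h)^n-(1+\mathrm is-h)^n}{(1+\mathrm is+h)^n+(1+\mathrm is-h)^n}.$$

*For fixed $h$, we have $W^*/W^{\rm fb}\to4/\pi^2$ as $n\to\infty$, whereas $W^{\rm pub}/W^{\rm fb}<1/(nh)$.*

*Proof.* See Appendix C. ∎

Total welfare therefore stays bounded under public signals, but grows linearly with the population under private ones. For $n=2$, the proposition gives $W^*/W^{\rm fb}=\max_sG(h,s)$. Two players thus attain the infimum in Theorem 3 whenever $\kappa^2\le4/5$.

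## 6. Conclusions

For the welfare objective of [3] and zero-mean states, asymmetry costs a worst-case factor of $1+\kappa^2$ under public signals. Under private signals the factor is $(2+o(1))\kappa$. For Gaussian priors, Propositions 2 and 3 reduce the worst-case analysis to the frequency response of gradient play. We have not determined $\rho(\kappa)$ exactly for finite $\kappa>1/\sqrt3$, nor the smallest number of players needed in Theorem 1(b).

## Appendix

### A. Proof of Theorem 1(b)

We construct a pair $(H,g)$ to which Proposition 3 applies. Fix $L\ge1$ and $\eta\in(0,1]$, and put $f(\xi)=1/(1+\xi^2)$. For a positive integer $q$, let

$$\xi_j=\big(j-\tfrac12\big)L/q\quad(1\le j\le q),\qquad\Omega=\bigoplus_{j=1}^q\xi_jJ.$$

Let $g,y\in\mathbb R^{2q}$ have blocks $\sqrt{2L/q}\,e_1$ and $\sqrt{2L/q}\,f(\xi_j)e_1$, respectively. As $q\to\infty$,

$$g^Ty\to2\arctan L,\qquad|y|^2\to\int_{-L}^Lf^2\in\big(1,\tfrac\pi2\big),\qquad|y|^2-|\Omega y|^2\to\frac{2L}{1+L^2}>0.$$

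For large $q$, we therefore have $|y|\ge1$, and the unit vector $e=y/|y|$ satisfies

$$|\Omega e|\le1,\qquad(g^Te)^2\ge\tfrac8\pi\arctan^2L.$$

Set $D=(1+1/\eta)L^2$ and $\tau=D-1-\eta\in[0,D]$, and define

$$S=DI-\tau ee^T,\qquad K=\kappa\Omega.$$

Clearly $S\succeq I$. For $x=te+w$ with $w\perp e$,

$$|\Omega x|^2\le(1+\eta)t^2+(1+1/\eta)L^2|w|^2=x^TSx.$$

Thus (4) holds. Since $Se=(1+\eta)e$, we also have

$$g^TS^{-1}g\ge\frac{8\arctan^2L}{\pi(1+\eta)}. \tag{11}$$

Let $Q=(D+\mathrm is+\kappa\Omega)^{-1}$. The numbers $g^TQg$, $g^TQe=e^TQg$ and $e^TQe$ are midpoint sums for

$$\int_{-L}^L\frac{\varphi(\xi)\,d\xi}{D+\mathrm i(s+\kappa\xi)},$$

with $\varphi=1$, $f/|y|$ and $f^2/|y|^2$, respectively. Each $\varphi$ takes values in $[0,1]$. For every $s$,

$$\int_{-L}^L\frac{D\,d\xi}{D^2+(s+\kappa\xi)^2}\le\frac\pi\kappa,\qquad\int_{-L}^L\frac{d\xi}{|D+\mathrm i(s+\kappa\xi)|}\le\frac2\kappa\operatorname{arsinh}\frac{\kappa L}D.$$

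Both integrands are Lipschitz in $\xi$, uniformly in $s$. Given $\kappa$, we can therefore choose $q$ so large that, for all $s$,

$$\operatorname{Re}\,g^TQg\le\frac{\pi+\eta}\kappa,\qquad|g^TQe|,\ |e^TQe|\le\beta:=\frac3\kappa\operatorname{arsinh}\frac{\kappa L}D.$$

For $\kappa$ large in terms of $L$ and $\eta$, we have $D\beta\le1/2$ and $2D\beta^2\le\eta/\kappa$. The Sherman–Morrison formula then gives

$$\operatorname{Re}\,g^T(H+\mathrm is)^{-1}g=\operatorname{Re}\left[g^TQg+\frac{\tau(g^TQe)^2}{1-\tau e^TQe}\right]\le\frac{\pi+2\eta}\kappa.$$

By (11), the quotient in Proposition 3 is at most

$$\frac1\kappa\cdot\frac{\pi(\pi+2\eta)(1+\eta)}{8\arctan^2L}.$$

The second factor tends to $1/2$ as $L\to\infty$ and $\eta\to0$. Choose $L$ and $\eta$ so that it is less than $(1+\varepsilon)/2$, and apply Proposition 3 with a sufficiently small error. ∎

### B. Proof of the strict inequality in Theorem 2

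Fix $\kappa>1/\sqrt3$, put $b=1+\kappa^2$, and assume (4). We find $s$ and $\delta>0$, depending only on $\kappa$, such that

$$\operatorname{Re}\,g^T(H+\mathrm is)^{-1}g\ge\Big(\frac1b+\delta\Big)g^TS^{-1}g\quad\text{for all }g\in\mathbb R^n. \tag{12}$$

Writing $\Sigma$ as a sum of matrices $gg^T$ and applying Proposition 2 then gives $\rho(\kappa)\ge1/b+\delta$.

Define $|w|_\pm=|S^{\pm1/2}w|$. By (4) and transposition,

$$|w|_-\le|w|\le|w|_+,\qquad|Kw|\le\kappa|w|_+,\qquad|Kw|_-\le\kappa|w|.$$

If $x=(H+\mathrm is)^{-1}w$, then $|x|_+^2=\operatorname{Re}\,x^*w$. Hence

$$|(H+\mathrm is)^{-1}w|_+\le|w|_-. \tag{13}$$

Normalize $|g|_-=1$ and put $m_j=g^TH^{-j}g$. The identity

$$(H+\mathrm is)^{-1}=\sum_{j=0}^3(-\mathrm is)^jH^{-j-1}+s^4H^{-4}(H+\mathrm is)^{-1}$$

and (13) imply

$$\operatorname{Re}\,g^T(H+\mathrm is)^{-1}g\ge m_1-s^2m_3-s^4. \tag{14}$$

We show that $m_3$ is negative whenever $m_1$ is close to $1/b$.

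Let $x=H^{-1}g$ and $y=S^{-1}Kx$. Then $g=S(x+y)$ and $x^TSy=0$, so

$$g^Tx=|x|_+^2=m_1,\qquad g^Ty=|y|_+^2=1-m_1.$$

Set

$$\epsilon=\kappa^2|x|_+^2-|y|_+^2=bm_1-1\in[0,\kappa^2].$$

The inequalities $|y|_+=|Kx|_-\le\kappa|x|$ and $|Sy|=|Kx|\le\kappa|x|_+$ give

$$x^T(S-I)x\le\epsilon/\kappa^2,\qquad y^T(S^2-S)y\le\epsilon.$$

Since $(S-I)^2S^{-1}\preceq S-I\preceq S^2-S$, it follows that

$$|Sx-x|_-^2\le\epsilon/\kappa^2,\qquad|Sy-y|_-^2\le\epsilon.$$

Using $x^TKy=-|y|_+^2$, we also obtain

$$|Ky+\kappa^2Sx|_-^2=|Ky|_-^2-2\kappa^2|y|_+^2+\kappa^4|x|_+^2\le\kappa^2\epsilon.$$

Below, all implied constants depend only on $\kappa$. The last three estimates show that, in the norm $|\cdot|_-$,

$$Hx=x+y+O(\sqrt\epsilon),\qquad Hy=y-\kappa^2x+O(\sqrt\epsilon).$$

By (13), we then have, in the norm $|\cdot|_+$,

$$H^{-1}x=\frac{x-y}b+O(\sqrt\epsilon),\qquad H^{-1}y=\frac{\kappa^2x+y}b+O(\sqrt\epsilon).$$

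Applying $H^{-1}$ once more and pairing with $g$ gives

$$m_3=g^TH^{-2}x=\frac{(1-\kappa^2)m_1-2(1-m_1)}{b^2}+O(\sqrt\epsilon)=\frac{1-3\kappa^2}{b^3}+O(\sqrt\epsilon).$$

Thus $m_3\le-d+C\sqrt\epsilon$, where $d=(3\kappa^2-1)/b^3>0$ and $C$ depends only on $\kappa$. The right side of (14) is at least

$$\frac{1+\epsilon}b+ds^2-Cs^2\sqrt\epsilon-s^4\ \ge\ \frac1b+ds^2-\Big(1+\frac{bC^2}4\Big)s^4.$$

A sufficiently small fixed $s>0$ gives (12). ∎

### C. Proof of Proposition 4

For an equilibrium $a$ under any information structure, define

$$p_i=\frac\theta{2h}+\frac12\Big(\sum_{j\le i}a_j-\sum_{j>i}a_j\Big),\qquad i=0,\dots,n.$$

Then

$$p_i-p_{i-1}=a_i,\qquad p_0+p_n=\theta/h,\qquad h(p_i+p_{i-1})=a_i+\theta-(Ha)_i. \tag{15}$$

With $\|\cdot\|_2$ denoting the $L^2$ norm, condition (2) becomes

$$\|p_i-p_{i-1}\|_2^2=h\big(\|p_i\|_2^2-\|p_{i-1}\|_2^2\big). \tag{16}$$

Since $0<h<1$, if one $p_i$ vanished then (16) would force all of them to vanish. This contradicts (15).

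Put $u_i=\log(\|p_i\|_2/\|p_{i-1}\|_2)$. By (16), the angle between $p_{i-1}$ and $p_i$ is $\phi(u_i)$, where

$$\phi(u)=\arccos(\cosh u-h\sinh u),\qquad 0\le u\le2\operatorname{artanh}h.$$

The argument of the arccosine is convex and lies in $(0,1]$. The arccosine is concave and decreasing there, so $\phi$ is concave.

Let $u$ be the average of the $u_i$, and let $\alpha\in[0,\pi]$ be the angle between $p_0$ and $p_n$. The triangle inequality for angles and Jensen's inequality give $\alpha\le n\phi(u)$. If $u=0$, then $W=0$. Otherwise (3), (15) and (16) give

$$W=\frac1h\cdot\frac{\|p_n\|_2^2-\|p_0\|_2^2}{\|p_n+p_0\|_2^2}=\frac1h\cdot\frac{\sinh nu}{\cosh nu+\cos\alpha}.$$

Define

$$w(u)=\frac1h\cdot\frac{\sinh nu}{\cosh nu+\cos n\phi(u)},\qquad U=\{u\in(0,2\operatorname{artanh}h]:n\phi(u)\le\pi\}.$$

If $u\in U$, then $W\le w(u)$. If not, choose $u'\in(0,u)$ with $n\phi(u')=\pi$. Then $W\le h^{-1}\coth(nu/2)\le w(u')$. Hence $W^*\le\sup_Uw$.

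We next show that rotations attain these values. The identities (15) are algebraic, so they also hold with $\theta=1$ and $a=(H+z)^{-1}\mathbf 1$. They give $p_i=\zeta p_{i-1}$, where $\zeta=(1+z+h)/(1+z-h)$. Consequently,

$$m(z)=p_n-p_0=\frac1h\cdot\frac{\zeta^n-1}{\zeta^n+1}.$$

For $u\in U$, the choice $\zeta=e^{u+\mathrm i\phi(u)}$ corresponds to

$$\operatorname{Re}(1+z)=\frac{h\sinh u}{\cosh u-\cos\phi(u)}=1.$$

So $z$ is purely imaginary, and $\operatorname{Re}m(z)=w(u)$. Proposition 2 now gives

$$W^*=\sup_Uw=\max_s\operatorname{Re}m(\mathrm is).$$

The maximum exists because $m(0)>0$ and $m(\mathrm is)\to0$ as $|s|\to\infty$. Also, $W^{\rm fb}=n$ and $W^{\rm pub}=m(0)<1/h$.

For the limit, note that $\phi(u)^2\sim2hu$ as $u\to0$. For large $n$, the smallest solution of $n\phi(u)=\pi$ satisfies $nu\sim\pi^2/(2hn)$. At this point,

$$w(u)=h^{-1}\coth(nu/2)\sim4n/\pi^2.$$

Conversely, choose $\hat u\in U$, depending on $n$, with $w(\hat u)\ge W^*-1$. Then $w(\hat u)\to\infty$. If $\cos n\phi(\hat u)\ge-c$ for some $c\in[0,1)$, then $w(\hat u)\le1/(h(1-c))$. It follows that $n\phi(\hat u)\to\pi$. The bound $w(\hat u)\le h^{-1}\coth(n\hat u/2)$ also forces $n\hat u\to0$. Hence $n\hat u\sim\pi^2/(2hn)$, and the same bound gives $W^*\le(1+o(1))\,4n/\pi^2$. ∎
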